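# Convex Integral Functionals and Unique Decomposition

Claude

*Autonomous unpublished manuscript*

## §1. Introduction.

A convex integral functional is assembled from a measure space $(T,\mathcal A,\mu)$, a linear space $L$ of measurable functions $x:T\to X$, and a family of convex functions $f_t=f(t,\cdot)$ on $X$:

$$I_f(x)=\int_T f(t,x(t))\,\mu(dt),\qquad x\in L. \tag{1}$$

Rockafellar [20] obtains the conjugate and the subdifferential of $I_f$ from those of the $f_t$, and gives a condition under which the level sets of $I_f$ in $L^1_X$ are weakly compact. We ask about the passage in the other direction. If only the convex function $I_f$ is known, up to a linear change of variable, can the measure space and the integrand be recovered from it?

Two obstacles are evident. The functional $\int x(t)^2\,dt$ is preserved by every orthogonal operator, so it retains no trace of $T$. And if $f_t$ is itself a sum of functions of independent variables, the summation can be moved from the integrand into the measure, as when $L^p$ with values in $\ell^p$ is rewritten as a scalar $L^p$. A convex function will be called *prime* if it has no such splitting and no direction in which it is quadratic. The exact definitions are in §2.

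A good deal is known for norms. Lamperti [17] described the linear maps preserving $\int\Phi(|x(t)|)\,\mu(dt)$ when $\Phi(\sqrt r)$ is strictly convex or strictly concave. For $p$-th powers of norms there is the structure theory of Cunningham [4] and of Behrends and his collaborators [2]; see also Haydon, Levy and Raynaud [12]. Greim [7] applied it to the isometries of vector-valued $L^p$ spaces. Isometries of other classes of function spaces are treated in [9, 15, 16]. Those theorems assume only that one symmetric level set is preserved, and they are not superseded here.

Outside the theory of norms, Gruber [8] proved that a finite-dimensional convex body is in only one way a direct sum of indecomposable bodies. Azagra [1] and Zălinescu [22] factor out the directions in which a convex function is affine. Unique decomposition up to a Euclidean or Gaussian factor is familiar from de Rham's theorem and its metric version [6], and from the Darmois–Skitovich theorem and its extensions [10]. We know of no corresponding theorem for general convex functions in infinite dimensions.

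Our purpose is to show that, in two broad settings, the two obstacles above are the only ones. All measure spaces will be standard.

First, let $F$ be a proper convex function on a separable Banach space, with weakly compact level sets and faster than linear growth on every ray. The proper functionals of [20, Theorem 4] are of this kind. Move a minimizer to the origin and subtract the minimum. Then a linear change of variable, weakly continuous on level sets, brings $F$ to the form

$$\tfrac12|h|^2+I_f(x), \tag{2}$$

where $h$ ranges over a Hilbert space and $f$ is a normal convex integrand with almost every $f_t$ prime (Theorem 4). Any such change of variable between two of these representations is orthogonal in $h$ and is a weighted composition operator in $x$ (Theorem 2). Thus $F$ determines the measure space, up to equivalence of measures, and the functions $f_t$, up to isomorphism and scaling. In particular, every metrizable compact convex set is in exactly one way a continuous product of indecomposable ones.

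Second, if $X$ is finite-dimensional and the $f_t$ are prime, the uniqueness holds without any assumption of compactness, growth or continuity (Theorem 3). One needs only that $L$ be decomposable and stable under bounded scalar multipliers, and that $I_f>-\infty$ on $L$.

No smoothness, symmetry, homogeneity or finiteness of the functions is required. Both results rest on a commutation theorem for splittings (Theorem 1). The plan that leads from it to a direct integral is that of von Neumann's reduction theory [18].

## §2. Splittings and Quadratic Directions.

In this section $F$ is a convex function on a real vector space, with values in $(-\infty,+\infty]$ and $F(0)=0$. Let $D=D(F)$ be the set where $F$ is finite, and $V=V(F)$ its linear span. Each element of $V$ has the form $n(y-z)$ with $y,z\in D$ and $n$ a positive integer.

For a linear projection $P:V\to V$, write $\bar P=\mathrm{id}-P$. We say that $P$ *splits* $F$ if

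$$F(x)=F(Px)+F(\bar Px)\quad\text{for all }x\in V. \tag{3}$$

No continuity is assumed. An equivalent condition is

$$F(Px+\bar Py)+F(Py+\bar Px)=F(x)+F(y)\quad\text{for all }x,y\in D. \tag{4}$$

(To deduce (3), take $y=0$ when $x\in D$, and apply (4) to the pair $Px,\bar Px$ when these belong to $D$.)

A vector $c\in V$ is a *quadratic direction* if, for every real $s$, we have $D+sc=D$ and the function $x\mapsto F(x+sc)-F(x)$ is affine on $D$. These vectors form a subspace $N=N(F)$. For $c\in N$ there is a unique linear functional $B(c,\cdot)$ on $V$ such that

$$F(x+c)=F(x)+F(c)+B(c,x),\qquad x\in V. \tag{5}$$

By (5), $B$ is additive in $c$ and symmetric on $N\times N$. It is bilinear, since a finite convex function on a line is continuous.

We call $F$ *prime* if $V\ne\{0\}$, $N=\{0\}$, and only $0$ and $\mathrm{id}$ split $F$. On the real line, $F$ is prime unless $D=\{0\}$ or $F$ is a polynomial of degree at most two.

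**Theorem 1.** *Suppose that $F$ is continuous on each line segment contained in $D$. If $P$ and $Q$ split $F$, then every vector in the range of $PQ-QP$ is a quadratic direction.*

The first step below is dual to Cunningham's computation for $L$-projections [4]. The identity for third derivatives in the second step is the one by which the center of a form of degree at least three is shown to be commutative (Harrison [11]).

**Proof.** Let $x,y,z\in D$. By (4), $D$ contains $Qx+\bar Qy$ and $Qx+\bar Qz$, hence also

$$w=P(Qx+\bar Qy)+\bar P(Qx+\bar Qz)=Qx+\bar Qz+P\bar Q(y-z),$$

and hence

$$Qw+\bar Qx=x+QP\bar Q(y-z). \tag{6}$$

By iteration, $D$ is invariant under translation by the range of $QP\bar Q$. The same holds for $\bar QPQ$, and therefore for $PQ-QP=\bar QPQ-QP\bar Q$.

Now let $c=(PQ-QP)u$ with $u\in V$, let $x_0,x_1\in D$, and put $v=x_1-x_0$. It suffices to show that $\delta(x)=F(x+c)-F(x)$ is affine on $[x_0,x_1]$.

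Choose a finite-dimensional subspace $Z$, spanned by points of $D$, which contains $x_0,x_1,u$ and the images of $u$ and $v$ under $P,Q,PQ,QP$. The interior $\Omega$ of $D\cap Z$ in $Z$ is nonempty, and $\Omega+\mathbb Rc=\Omega$. Let $\Omega_\varepsilon$ consist of the points whose closed $\varepsilon$-ball in $Z$ lies in $\Omega$. On $\Omega_\varepsilon$, let $F_\varepsilon$ be the convolution of $F|_Z$ with a smooth probability density supported in the $\varepsilon$-ball.

For $a\in PV$ and $b\in\bar PV$, formula (3) gives

$$F(x+a+b)+F(x)=F(x+a)+F(x+b).$$

Thus $\partial_a\partial_bF_\varepsilon=0$ if $a,b$ also belong to $Z$. It follows that

$$\partial_{Pw}\partial_{w'}F_\varepsilon=\partial_{Pw}\partial_{Pw'}F_\varepsilon=\partial_w\partial_{Pw'}F_\varepsilon \tag{7}$$

whenever $w,w',Pw,Pw'\in Z$, and likewise for $Q$. The third derivative $\Theta$ of $F_\varepsilon$ at any point therefore satisfies

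$$\Theta(PQu,v,v)=\Theta(Qu,Pv,v)=\Theta(u,Pv,Qv).$$

The last expression is symmetric in $P$ and $Q$, so $\Theta(c,v,v)=0$. Integrating in the direction $c$ and letting $\varepsilon\to0$, we find that $\delta$ is affine on every segment in $\Omega$ parallel to $v$.

For $z\in\Omega$ and $0<\lambda<1$, the segment $(1-\lambda)[x_0,x_1]+\lambda z$ is of this type. Let $\lambda\to0$. Since $F$ is continuous on $[x,z]$ and on $[x+c,z+c]$ for each $x\in D$, the function $\delta$ is affine on $[x_0,x_1]$. ∎

**Corollary.** *If in addition $N=\{0\}$, the projections that split $F$ commute and form a Boolean algebra $\mathcal P(F)$.*

Indeed, two applications of (3) show that the product of commuting splitting projections splits $F$. When $F$ is $\|x\|^p$ for a fixed $p\neq2$, or the indicator of a unit ball, the corollary is the known commutativity of $L^p$-projections, or of $M$-projections [2, 4].

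## §3. Functions with Weakly Compact Level Sets.

A convex function $F$ on a separable Banach space $E$ will be called *admissible* if $F\ge0$, $F(0)=0$, the level sets $K_\alpha=\{x\mid F(x)\le\alpha\}$ are weakly compact, and $F(nx)/n\to+\infty$ for every $x\ne0$. Such a function is weakly lower semicontinuous, so Theorem 1 applies to it. If $R$ bounds the norm on $K_1$, convexity gives

$$\|x\|\le R\,(1+F(x)). \tag{8}$$

An *isomorphism* of $F$ onto $F'$ is a linear bijection $U:V(F)\to V(F')$ which satisfies $F'\circ U=F$ and is weakly continuous on level sets. By compactness, its inverse is also an isomorphism.

The hypothesis of [20, Theorem 4] persists when a continuous linear functional is subtracted from $I_f$. It therefore gives faster than linear growth on rays as well as weak compactness. Hence the proper functionals considered there are admissible, after a translation and the subtraction of a constant, whenever $L^1_X$ is separable.

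Our first fact parallels the weak\* closedness of $M$-summands in dual spaces [5].

**Proposition 1.** *A projection $P$ that splits an admissible function maps each level set into itself and is weakly continuous there.*

**Proof.** The inclusion follows from (3) and $F\ge0$. Let a net $x_i\in K_\alpha\cap PV$ converge weakly to $x$, and put $b=\bar Px$. For $w\in\bar PV$,

$$F(b+w)\le F(x+w)\le\liminf F(x_i+w)\le\alpha+F(w).$$

Hence $F(nb)\le n\alpha$ for all $n$, and $b=0$. Thus $K_\alpha\cap PV$ is weakly compact, and so is $K_\alpha\cap\bar PV$. If now $x_i\to x$ weakly in $K_\alpha$, every cluster point of $(Px_i,\bar Px_i)$ lies in $PV\times\bar PV$ and has sum $x$. It must be $(Px,\bar Px)$. ∎

**Proposition 2.** *Let $F$ be admissible. Then $N$ is a separable Hilbert space under $B$, and $F(c)=\frac12|c|^2$ on $N$, where $|c|^2=B(c,c)$. There is a projection $\pi$ onto $N$ with kernel*

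$$V_0=\{x\in V\mid B(c,x)=0\text{ for all }c\in N\},$$

*and it splits $F$. The function $F_0$ equal to $F$ on $V_0$ and to $+\infty$ elsewhere is admissible, $N(F_0)=\{0\}$, and $F$ is isomorphic to $\frac12|h|^2+F_0(x)$ on $N\times E$.*

**Proof.** By (5), $F(sc)-\frac12s^2B(c,c)$ is linear in $s$. It vanishes because $F\ge0$. Thus $F(c)=\frac12|c|^2$, and $\|c\|\le R|c|$. Since $F(x+sc)\ge0$ for all $s$, we also have

$$B(c,x)^2\le2F(x)\,|c|^2,\qquad x\in D,\ c\in N. \tag{9}$$

Let $(c_n)$ be a Cauchy sequence in $N$, with limit $c$ in $E$. Fix a real $s$. By (5) and (9), the limit $a(x)=\lim\,[F(x+sc_n)-F(x)]$ exists and is affine on $D$. Lower semicontinuity gives $F(x+sc)\le F(x)+a(x)$, so $x+sc\in D$. It also gives

$$F(x+sc_n)\le\liminf_m F\bigl(x+sc+s(c_n-c_m)\bigr).$$

By (5) and (9), the right side tends to $F(x+sc)$ as $n\to\infty$. Hence $F(x+sc)=F(x)+a(x)$, and $c\in N$. Moreover $F(c_n-c)\le\liminf_mF(c_n-c_m)\to0$. So $N$ is complete. It is separable because countably many elements of $E^*$ separate its points.

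By (9) and the Riesz theorem, each $x\in V$ determines $\pi x\in N$ with $B(\cdot,x)=B(\cdot,\pi x)$. This defines the projection $\pi$. It splits $F$ by (5), applied to $x-\pi x$ and $c=\pi x$.

Proposition 1 shows that $F_0$ is admissible. A quadratic direction of $F_0$ is one of $F$, so it lies in $N\cap V_0=\{0\}$. Finally, $x\mapsto(\pi x,x-\pi x)$ is an isomorphism, by Proposition 1 and the fact that the weak topologies of $N$ and $E$ agree on balls of $N$. ∎

**Proposition 3.** *Let $F$ be admissible with $N=\{0\}$. Every disjoint sequence $(P_i)$ in $\mathcal P(F)$ has a supremum $P$, and for $x\in D$,*

$$Px=\sum_iP_ix\ \ \text{(weakly)},\qquad F(Px)=\sum_iF(P_ix). \tag{10}$$

*Furthermore, $\mathcal P(F)$ carries a strictly positive finite measure $\mu$ under which it is a separable measure algebra.*

**Proof.** Put $S_n=P_1+\dots+P_n$. For $x\in D$, all finite subsums of $\sum P_ix$ lie in one level set. Hence $\sum|\langle P_ix,y\rangle|<\infty$ for $y\in E^*$, and by compactness $S_nx$ has a weak limit $Px\in D$. This defines a linear map $P$ on $V$.

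By Proposition 1, $QPx=\lim QS_nx$ for every $Q\in\mathcal P(F)$. In particular $S_nP=S_n$, whence $P^2=P$. Also $QP=P$ for every upper bound $Q$ of the $P_i$.

Lower semicontinuity gives $F(Px)+F(\bar Px)\le F(x)$. Conversely, if $a=Px$ and $b=\bar Px$ lie in $D$, then $S_nb=0$ and

$$F(x)\le\liminf F(S_na+b)=\liminf F(S_na)+F(b)\le F(a)+F(b).$$

So $P$ splits $F$ and is the supremum. The second formula in (10) follows from $\sum_{i\le n}F(P_ix)=F(S_nx)\le F(Px)$ and lower semicontinuity.

For $x\in V$ and $y\in E^*$, the function $m_{x,y}(P)=\langle Px,y\rangle$ is now a countably additive signed measure on $\mathcal P(F)$. By (8), its total variation satisfies

$$\|m_{x,y}\|\le2R\,(1+F(x))\,\|y\|. \tag{11}$$

Choose a dense sequence $(x_j)$ in $K_1$, and a sequence $(y_k)$ in the unit ball of $E^*$ that separates the points of $E$. Put $m_{jk}=m_{x_j,y_k}$ and $\mu=\sum2^{-j-k}|m_{jk}|$. If $\mu(P)=0$, then $Px_j=0$ for all $j$, so $P=0$ by Proposition 1.

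Suppose next that $m_{jk}(Q_n)\to m_{jk}(Q)$ for all $j,k$. Then $Q_nx_j\to Qx_j$ weakly, by compactness. Proposition 1 gives $m_{jk}(PQ_n)\to m_{jk}(PQ)$ for every $P\in\mathcal P(F)$, and by the Hahn decomposition the same holds for $|m_{jk}|$. Taking $P=Q$ and $P=\bar Q$, we obtain $\mu(Q_n\triangle Q)\to0$. The measure algebra is thus a continuous image of a subset of $\mathbb R^{\mathbb N\times\mathbb N}$, and so is separable. ∎

## §4. Uniqueness of the Integrand.

From here on each measure space is *standard*, that is, the completion of a $\sigma$-finite Borel measure on a Polish space. Functions equal almost everywhere are identified. The space $X$ is a separable reflexive Banach space, and $f$ is a normal convex integrand: it is product measurable, and each $f_t$ is proper, convex and lower semicontinuous.

We assume that $L$ is stable under multiplication by bounded measurable scalar functions, that it contains all bounded measurable functions vanishing outside a set of finite measure, and that $I_f>-\infty$ on $L$. We also assume $f(t,0)=0$. For proper $I_f$ this is only a normalization, since $f(t,\xi)$ may be replaced by $f(t,x_0(t)+\xi)-f(t,x_0(t))$. Multiplication by the characteristic function $1_A$ of a measurable set then splits $I_f$.

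The following known facts will be used.

(a) A proper integrand with closed epigraphs is normal if and only if $t\mapsto\operatorname{epi}f_t$ is measurable. There is then a sequence of measurable functions $(\xi_i(t),r_i(t))$ dense in $\operatorname{epi}f_t$ for each $t$. If $\varphi$ is any normal integrand with $\varphi(t,0)=0$, the infimum of $I_\varphi$ on $L^1_X$ is $\int\inf\varphi_t\,d\mu$. See [20, Theorem 1, Proposition 1, Theorem 2].

(b) If $Z$ is Polish and $G\subset T\times Z$ is product measurable, then the projection of $G$ on $T$ is measurable, and $G$ contains the graph of a measurable function defined on that projection [3, Theorems III.22 and III.23].

(c) Let $Z$ be a separable Banach space and $S\subset L^1_Z$ a nonempty closed set. Suppose that $1_Az+1_{T\setminus A}z'\in S$ for all $z,z'\in S$ and $A\in\mathcal A$. Then $S$ is the set of summable selections of a measurable closed-valued multifunction [14, Theorem 3.1].

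(d) Every separable finite measure algebra is that of a standard space. A Boolean isomorphism between the measure algebras of standard spaces is induced by a *point isomorphism*, meaning a bimeasurable bijection between conull sets which preserves null sets in both directions [21, Chapter 15].

We shall call the following argument *localization*. Suppose that a product measurable condition on $t$ and finitely many points of $D(f_t)$ holds almost everywhere whenever the points are values of functions in $D(I_f)$. Then, for almost every $t$, it holds for all choices of the points. Otherwise (b) provides measurable functions violating it on a set of positive measure. Shrink that set so that its measure is finite and the functions, with the values of $f$ along them, are bounded on it. Extended by zero, the functions belong to $D(I_f)$, a contradiction.

The same argument passes from the summable selections of a measurable multifunction $\Gamma$, with $0\in\Gamma(t)$, to the points of $\Gamma(t)$. The condition may also involve maps $U_t$ with product measurable graph, since their values can be selected along with the points.

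**Lemma 1.** *If $N(f_t)=\{0\}$ almost everywhere, then $N(I_f)=\{0\}$, and every projection that splits $I_f$ commutes with all the $1_A$.*

**Proof.** Let $c\in N(I_f)$. For rational $s$, put $\delta_t(\xi)=f_t(\xi+sc(t))-f_t(\xi)$. If $x,y\in D(I_f)$ and $\lambda\in[0,1]$ is rational, the definition of $N(I_f)$, applied to $1_Ax$ and $1_Ay$, gives

$$\int_A\bigl[\delta_t(\lambda x(t)+(1-\lambda)y(t))-\lambda\delta_t(x(t))-(1-\lambda)\delta_t(y(t))\bigr]\mu(dt)=0,$$

with all terms summable. As $A$ is arbitrary, the bracket vanishes almost everywhere. By localization, for almost every $t$ the function $\delta_t$ is finite on $D(f_t)$ and satisfies this identity throughout $D(f_t)$. Convexity and continuity on segments extend this to all real $s$ and all $\lambda\in[0,1]$. Hence $c(t)\in N(f_t)$ almost everywhere, and $c=0$.

It remains to check the hypothesis of Theorem 1. On a segment $[x,y]\subset D(I_f)$, the integrand lies between the summable functions $M=\max\{f(\cdot,x),f(\cdot,y)\}$ and $2f(\cdot,\frac{x+y}2)-M$. Dominated convergence gives the required continuity. ∎

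We call the integrand $f$ *admissible* if $f\ge0$ and $I_f$ is admissible on $L=L^1_X$.

**Lemma 2.** *If $f$ is admissible, then almost every $f_t$ is admissible. There is a summable function $\gamma$ such that, for almost every $t$,*

$$\|\xi\|\le Rf_t(\xi)+\gamma(t)\quad\text{for all }\xi\in X. \tag{12}$$

*In particular, every measurable $x$ with $I_f(x)<+\infty$ belongs to $L^1_X$.*

**Proof.** Apply (a) to $\varphi(t,\xi)=Rf(t,\xi)-\|\xi\|$. By (8) we have $I_\varphi\ge-R$, and (12) follows. Thus the level sets of $f_t$ are bounded, hence weakly compact.

Suppose the growth condition fails on a set of positive measure. By (b) there are a set $A$ of finite positive measure, a constant $k$, and a measurable nowhere vanishing $x$ on $A$, such that $f(t,nx(t))\le nk$ for all $n$. Then $I_f(n1_Ax)\le nk\mu(A)$, which contradicts admissibility. ∎

**Lemma 3.** *Let $f$ and $f'$ be admissible integrands on $T\times X$ and $T\times X'$. Let $U:V(I_f)\to V(I_{f'})$ be a linear map which commutes with all the $1_A$, satisfies $I_{f'}\circ U\le I_f$, and is weakly continuous on level sets. Then $(Ux)(t)=U_tx(t)$ almost everywhere, where the maps $U_t:V(f_t)\to V(f'_t)$ are linear and weakly continuous on level sets, $f'_t\circ U_t\le f_t$, and $\{(t,\xi,U_t\xi)\mid\xi\in D(f_t)\}$ is product measurable.*

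**Proof.** Consider

$$S=\{(x,Ux,r)\mid x\in D(I_f),\ r\in L^1,\ r(t)\ge f(t,x(t))\text{ a.e.}\}.$$

This set is convex and contains $0$. It is closed, because the first components of a convergent sequence in $S$ lie in one level set. By (c), it is the set of summable selections of a closed-valued measurable multifunction $\Gamma$.

Applying $I_{f'}\circ U\le I_f$ to $1_Ax$ for all $A$, we get $f'(t,Ux(t))\le f(t,x(t))$ almost everywhere. Also $Ux=Uy$ almost everywhere on $\{x=y\}$. Localization now shows, for almost every $t$, that $\Gamma(t)$ is convex, that

$$f'_t(\eta)\le f_t(\xi)\le r\quad\text{for }(\xi,\eta,r)\in\Gamma(t), \tag{13}$$

and that $\eta$ is determined by $\xi$ in $\Gamma(t)$.

The image of $\Gamma(t)$ under $(\xi,\eta,r)\mapsto(\xi,r)$ is closed, by (13) and the weak compactness of the level sets of $f'_t$. For almost every $t$ it contains all the points $(\xi_i(t),r_i(t))$ of (a), as one sees by truncating these functions. It is therefore equal to $\operatorname{epi}f_t$.

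So $\Gamma(t)$ defines a map $U_t:\xi\mapsto\eta$ on $D(f_t)$. This map has a convex graph and fixes $0$, so it extends linearly to $V(f_t)$. Its graph over a level set is a section of $\Gamma(t)$, hence weakly compact, and this gives the continuity. Finally, $\eta=U_t\xi$ means $(\xi,\eta,f_t(\xi))\in\Gamma(t)$, which is a measurable condition. ∎

Now let $f$ and $f'$ be integrands over $(T,\mu)$ and $(T',\mu')$. A map $U:V(I_f)\to V(I_{f'})$ is a *substitution* if there are a point isomorphism $\tau:T'\to T$ and linear bijections $U_s:V(f_{\tau(s)})\to V(f'_s)$ such that, for almost every $s$,

$$(Ux)(s)=U_s\,x(\tau(s)),\qquad f'_s\circ U_s=\rho(s)\,f_{\tau(s)}. \tag{14}$$

Here $\rho$ is the density defined by $\mu(\tau(A))=\int_A\rho\,d\mu'$. A substitution plainly satisfies $I_{f'}\circ U=I_f$.

**Theorem 2.** *Let $f$ and $f'$ be admissible integrands such that almost all $f_t$ and $f'_s$ are prime, and let $H,H'$ be separable Hilbert spaces. Every isomorphism of $\frac12|h|^2+I_f(x)$ onto $\frac12|h'|^2+I_{f'}(x')$ has the form $(h,x)\mapsto(Wh,Ux)$, where $W:H\to H'$ is a surjective linear isometry and $U$ is a substitution. Almost every $U_s$ is an isomorphism of $\rho(s)f_{\tau(s)}$ onto $f'_s$.*

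**Proof.** By Lemma 1, the spaces $N$ and $V_0$ of the first function are $H\times\{0\}$ and $\{0\}\times V(I_f)$, and similarly for the second. An isomorphism preserves $N$ and $B$, hence also $V_0$. So it has the form $(W,U)$, with $W$ as stated and $U$ an isomorphism of $I_f$ onto $I_{f'}$.

Let $P$ split $I_f$. By Lemma 1 and Proposition 1, we may apply Lemma 3 to $P$, obtaining maps $P_t$. The identity (4) for $1_Ax$ and $1_Ay$, with $A$ arbitrary, gives the corresponding identity almost everywhere for $x(t)$ and $y(t)$. By localization, almost every $P_t$ is idempotent and satisfies (4) for $f_t$. Since $f_t$ is prime, $P_t$ is $0$ or $\mathrm{id}$. The set $A=\{t\mid P_t\ne0\}$ is measurable by (b), and $P=1_A$.

On the other hand, $D(f_t)\ne\{0\}$, so localization shows that $1_A$ is nonzero on $V(I_f)$ whenever $\mu(A)>0$. Thus $\mathcal P(I_f)$ is the measure algebra of $T$. Likewise $\mathcal P(I_{f'})$ is that of $T'$.

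The Boolean isomorphism $P\mapsto UPU^{-1}$ is therefore induced by a point isomorphism $\tau$. Identify $T'$ with $T$ by means of $\tau$, so that $\mu=\rho\mu'$ and $U$ commutes with all the $1_A$. The isometry $x\mapsto\rho x$ of $L^1_X(\mu)$ onto $L^1_X(\mu')$ replaces $f$ by $\rho(t)f(t,\xi/\rho(t))$, so we may suppose that $\mu=\mu'$. Lemma 3 now applies to $U$ and to $U^{-1}$. The resulting maps are inverse to each other for almost every $t$, by localization, and the two inequalities of Lemma 3 give $f'_t\circ U_t=f_t$. ∎

In finite dimensions, the hypotheses of compactness, growth and continuity can all be dropped.

**Theorem 3.** *Let $X$ and $X'$ be finite-dimensional, and let $f,L$ and $f',L'$ satisfy the standing assumptions of this section. Suppose that almost all $f_t$ and $f'_s$ are prime. Then every linear bijection $U:V(I_f)\to V(I_{f'})$ with $I_{f'}\circ U=I_f$ is a substitution.*

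**Proof.** Lemma 1 is still available. The preceding proof therefore applies once we have a replacement for Lemma 3. It is needed for two kinds of linear maps $\Lambda$ commuting with all the $1_A$. One is a splitting projection $P$. The other is $U$, or symmetrically $U^{-1}$, after $T$ and $T'$ have been identified and $\rho$ has been absorbed into $f$. For $z\in D(I_f)$ we have, almost everywhere,

$$f_t(Pz(t))+f_t(\bar Pz(t))=f_t(z(t)),\qquad f'_t(Uz(t))=f_t(z(t)). \tag{15}$$

Let $\varphi$ be a lower semicontinuous prime function on a finite-dimensional space. It is affine on no line, since the direction of such a line would be quadratic [19, Theorem 8.8]. Hence $\operatorname{dom}\varphi^*$ has an interior point $y$ [19, Corollary 13.4.2], and $\varphi(\xi)\ge\langle\xi,y\rangle+\varepsilon\|\xi\|-\beta$ for some $\varepsilon>0$ and $\beta$. Consequently, if $\xi_n+\eta_n$ is bounded and $\varphi(\xi_n)+\varphi(\eta_n)$ is bounded above, then $\xi_n$ is bounded.

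Let $x\in D(I_f)$, and let $\theta:T\to[0,1]$ be measurable. Choose simple functions $\theta_n$ with $0\le\theta-\theta_n\le1/n$, and put $z_n=n(\theta-\theta_n)x$. The values of $f$ along $z_n$ and $x-z_n$ are at most $\max\{0,f(t,x(t))\}$. Apply (15) and the last observation to the pair $Pz_n,\bar Pz_n$, or to the pair $Uz_n,U(x-z_n)$. In either case $\Lambda z_n(t)$ is bounded in $n$ for almost every $t$. Therefore

$$\Lambda(\theta x)=\theta_n\Lambda x+n^{-1}\Lambda z_n\longrightarrow\theta\Lambda x\quad\text{a.e.}$$

So $\Lambda$ commutes with all bounded measurable scalar multipliers.

By (a), we can partition $T$ into countably many sets, on each of which the values of certain $x_1,\dots,x_d\in D(I_f)$ form a basis of $V(f_t)$. Define $\Lambda_t$ there by $\Lambda_tx_i(t)=(\Lambda x_i)(t)$. On such a set, any $x\in V(I_f)$ equals $\sum\theta_ix_i$ with measurable $\theta_i$. Restricting to subsets where the $\theta_i$ are bounded, we get $(\Lambda x)(t)=\Lambda_tx(t)$ almost everywhere. This is the required pointwise form, and the rest of the argument is localization, as before. ∎

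**Corollary.** *In the case $X=X'=\mathbb R$, suppose that almost every $f_t$ and $f'_s$ is finite at more than one point and is not a polynomial of degree at most two. Then each $U$ as in Theorem 3 has the form $(Ux)(s)=a(s)\,x(\tau(s))$, where $f'(s,a(s)\xi)=\rho(s)f(\tau(s),\xi)$.*

For real bijections over standard spaces, this removes from Lamperti's theorem the evenness of the integrand, its independence of $t$, and the condition on $\Phi(\sqrt r)$.

## §5. Existence, with an Application to Compact Convex Sets.

Any admissible function on a reflexive space is trivially an integral functional over one point. The content of the next theorem is that the integrand can be taken prime. Its first step is of the same nature as Hiai's representation of additive functionals [13], except that here no measure space is given in advance.

**Theorem 4.** *Every admissible function $F$ on a separable Banach space is isomorphic to a function $\frac12|h|^2+I_f(x)$ on $H\times L^1_X$. Here $H$ is a separable Hilbert space, $X=\ell^2$, the measure is finite and standard, and $f$ is an admissible integrand such that almost every $f_t$ is prime and has norm compact level sets. Either summand may be absent. The representation is unique in the sense of Theorem 2.*

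**Proof.** By Proposition 2 we may assume that $N(F)=\{0\}$. By Proposition 3 and (d), $\mathcal P(F)$ is the measure algebra of a finite standard space $(T,\mathcal A,\mu)$. Let $P_A$ be the projection corresponding to $A$. With $(y_k)$ as in the proof of Proposition 3, define

$$(Jx)(t)=\Bigl(2^{-k}\,\frac{dm_{x,y_k}}{d\mu}(t)\Bigr)_{k\ge1},\qquad x\in V. \tag{16}$$

By (11), $J$ maps $V$ linearly into $L^1_X$. It is injective, since the $k$-th coordinate of $Jx$ has integral $2^{-k}\langle x,y_k\rangle$. It also satisfies $JP_A=1_AJ$.

For $w\in L^\infty_X$, the function $x\mapsto\int\langle Jx,w\rangle\,d\mu$ is, on each level set, a uniform limit of linear combinations of the functions $\langle P_Ax,y_k\rangle$. This again follows from (11). By Proposition 1, $J$ is weakly continuous on level sets. Thus the function $\tilde F$, equal to $F\circ J^{-1}$ on $JV$ and to $+\infty$ elsewhere, is admissible on $L^1_X$ and isomorphic to $F$.

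*Construction of the integrand.* For $z\in D(\tilde F)$, the set function $A\mapsto\tilde F(1_Az)$ is a measure by (10). It has a density $\varphi_z\ge0$ with respect to $\mu$. Consider

$$S=\Bigl\{(z,r)\in L^1_X\times L^1\ \Big|\ \tilde F(1_Az)\le\int_Ar\,d\mu\text{ for all }A\Bigr\},$$

which is the set of pairs with $z\in D(\tilde F)$ and $r\ge\varphi_z$. It is closed and convex, and it satisfies the hypothesis of (c). Let $\Gamma$ be the corresponding multifunction.

By localization, almost every $\Gamma(t)$ is a convex subset of $X\times[0,\infty)$ which contains $(0,0)$ and is stable under $(\xi,r)\mapsto(\xi,r+1)$. By (a), after a change on a null set, $\Gamma(t)=\operatorname{epi}f_t$ for a normal convex integrand $f\ge0$ with $f(t,0)=0$. Both $I_f(z)$ and $\tilde F(z)$ equal $\inf\{\int r\,d\mu\mid(z,r)\in S\}$. Hence $I_f=\tilde F$. In particular $N(I_f)=\{0\}$, and the only projections that split $I_f$ are the $1_A$.

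Almost every $f_t$ is admissible, by Lemma 2. Applying (a) to $2Rf(t,\xi)-2^k|\xi^{(k)}|$, where $\xi^{(k)}$ is the $k$-th coordinate, and using (11), we obtain

$$|\xi^{(k)}|\le2^{-k}\bigl(2Rf_t(\xi)+\gamma_k(t)\bigr),\qquad\gamma_k\ge0,\quad\int\gamma_k\,d\mu\le2R. \tag{17}$$

Since $\sum2^{-k}\gamma_k(t)<\infty$ almost everywhere, the level sets of almost every $f_t$ are norm compact. We discard the exceptional null set.

*The functions $f_t$ do not split.* To use (b), we need a measurable description of the splittings of $f_t$. Take $(\xi_i(t),r_i(t))$, $i\ge0$, as in (a). Enlarge this family so that $(\xi_0,r_0)=(0,0)$ and the midpoint of the $i$-th and $j$-th functions occurs in it, say with index $m(i,j)$. Let $G$ be the set of $(t,(\eta_i))\in T\times X^{\mathbb N}$ satisfying the following conditions, in which $\xi_i$ and $r_i$ are evaluated at $t$:

(i) $\eta_0=0$, and $\eta_{m(i,j)}=\frac12(\eta_i+\eta_j)$ for all $i,j$;

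(ii) for each $n$ there is $k$ such that $\|\eta_i-\eta_j\|\le1/n$ whenever $r_i,r_j\le n$ and $\|\xi_i-\xi_j\|\le1/k$;

(iii) $f_t(\eta_i+\xi_j-\eta_j)+f_t(\eta_j+\xi_i-\eta_i)\le r_i+r_j$ for all $i,j$;

(iv) for all $i,n$ there is $j$ with $r_j\le r_i+1$ and $\|\xi_j-\eta_i\|+\|\eta_j-\eta_i\|\le1/n$;

(v) $\eta_i\ne0$ for some $i$, and $\eta_j\ne\xi_j$ for some $j$.

All quantifiers are countable, so $G$ is product measurable. We claim that $(t,(\eta_i))\in G$ exactly when $\eta_i=P\xi_i$ for a projection $P\neq0,\mathrm{id}$ that splits $f_t$.

Such a projection maps each compact level set into itself and is uniformly continuous there, by Proposition 1. Conditions (i), (ii), (iii) and (v) follow. For (iv), approximate the point $(\eta_i,r_i)$ of $\operatorname{epi}f_t$ by points $(\xi_j,r_j)$.

Conversely, suppose (i)–(v) hold. By (ii), the assignment $\xi_i\mapsto\eta_i$ extends to a map $P:D(f_t)\to X$ which is continuous on level sets. By (i), it is affine and fixes $0$, so it extends linearly. By (iii) and lower semicontinuity,

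$$f_t(P\xi+\bar P\xi')+f_t(P\xi'+\bar P\xi)\le f_t(\xi)+f_t(\xi'),\qquad\xi,\xi'\in D(f_t), \tag{18}$$

where $\bar P=\mathrm{id}-P$. Taking $\xi'=0$ shows that $P$ preserves level sets. By (iv) we have $P\eta_i=\eta_i$, so $P^2=P$ by continuity. The transformation of $(\xi,\xi')$ on the left of (18) is then an involution, and applying (18) twice gives equality. Thus $P$ splits $f_t$, and it is nontrivial by (v). This proves the claim.

By (b), the set $A$ of those $t$ for which $f_t$ has a nontrivial splitting is measurable. Moreover, we can choose nontrivial splittings $P_t$ on $A$ so that the functions $\eta_i(t)=P_t\xi_i(t)$ are measurable. Put $P_t=0$ and $\eta_i(t)=0$ off $A$.

For $x\in D(I_f)$, the function $P_tx(t)$ is measurable. Indeed, it is the limit of $\eta_{i(n,t)}(t)$, where $i(n,t)$ is the first index for which $(\xi_i(t),r_i(t))$ lies within $1/n$ of $(x(t),f(t,x(t)))$. It belongs to $D(I_f)$ by Lemma 2. So the maps $P_t$ define a projection that splits $I_f$, and this must equal $1_C$ for some $C$. Applying it to truncations of the $\xi_i$, we get $\eta_i(t)=1_C(t)\xi_i(t)$ for all $i$ and almost every $t$. By (v), $\mu(A)=0$.

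*The remaining conditions for primeness.* The set $A_0=\{t\mid D(f_t)=\{0\}\}$ is measurable, and $P_{A_0}=0$. Hence it is null.

Let $A_1$ be the set of $t$ for which $f_t$ is a quadratic form on $V(f_t)$. It is measurable by (b), since this amounts to the parallelogram identity for all pairs in $D(f_t)$. Every element of $D(I_f)$ that vanishes off $A_1$ is a quadratic direction of $I_f$; the cross terms are summable by the Cauchy–Schwarz inequality. Since $N(I_f)=\{0\}$, we have $P_{A_1}=0$, and $A_1$ is null.

Finally, if $f_t$ has no nontrivial splitting and $N(f_t)\ne\{0\}$, then $\pi=\mathrm{id}$ in Proposition 2, so $t\in A_1$. Therefore $f_t$ is prime outside $A\cup A_0\cup A_1$. ∎

Call a convex set *indecomposable* if it has more than one point and is not affinely isomorphic to a product of two convex sets with more than one point each. The following extends Gruber's theorem [8] to infinite dimensions.

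**Corollary.** *Let $K$ be a nonempty metrizable compact convex set in a locally convex space. There is a measurable multifunction $t\mapsto K_t\subset\ell^2$ on a finite standard measure space, with compact, convex, indecomposable values, such that $K$ is affinely homeomorphic to the set of its measurable selections, in the weak topology of $L^1_{\ell^2}$. Any two such representations differ by a point isomorphism of the measure spaces and by affine homeomorphisms between almost all corresponding values.*

**Proof.** A suitably scaled separating sequence of continuous linear functionals embeds $K$ in $\ell^2$ as a compact convex set. We may suppose that it contains $0$. Its indicator function, equal to $0$ on $K$ and $+\infty$ elsewhere, is admissible and has no nonzero quadratic direction. By Theorem 4 it is isomorphic to some $I_f$. This functional takes only the values $0$ and $+\infty$, so by localization almost every $f_t$ is the indicator of a set $K_t$. Primeness of $f_t$ means that $K_t$ is indecomposable, and all measurable selections are summable by (12).

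Given an affine homeomorphism between two representations, translate them so that a selection and its image become $0$. Theorem 2 then applies. ∎

**Remark.** The growth condition cannot be omitted from Theorem 4. Embed the signed measures on $[0,1]$ in $\ell^2$ by $\nu\mapsto(2^{-k}\int u^k\,\nu(du))_{k\ge0}$, and let $F$ be the total variation. Its level sets are compact, and $N(F)=\{0\}$.

A projection that splits $F$ sends each unit mass $\delta_u$ to $0$ or to $\delta_u$. If it is continuous on level sets, the same alternative holds for all $u$, because $[0,1]$ is connected. The projection is then $0$ or $\mathrm{id}$, since the unit ball is the closed convex hull of the $\pm\delta_u$.

In a representation (2) of $F$ with a prime integrand, $H$ would therefore be zero and $T$ would consist of one atom. Then $F$ itself would be prime. But restriction of measures to $[0,\frac12]$ splits $F$. The obstruction is a positively homogeneous function of singular measures, of the same kind as the term $J$ in [20, Theorem 3].
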